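# Learning Compositional Semantics with Unbounded Copying in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time query learner for sentence–meaning relations generated by Montague-style grammars. The semantic rules may be any almost linear λ-terms, and may also copy functions into the different arguments of a connective. No bound on copying and no kernel, context or fiduciality property is assumed. We bound only the size of the types, the ambiguity, and the depth of center-embedding that is not marked by brackets. Given $n$, the learner finds a procedure that computes, for every sentence, exactly its meanings of size at most $n$.

## 1 Introduction

Distributional learning infers a grammar by observing which substructures fit into which contexts (Clark and Eyraud, 2007). It extends to linear abstract categorial grammars (ACGs) (Yoshinaka and Kanazawa, 2011). Meanings are not linear, however, since reflexives, quantifiers and conjunctions copy their arguments.

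Yoshinaka (2012) set the goal of learning sentences paired with Montague-style λ-terms and identified the obstacle: under copying, one example has exponentially many decompositions. He left the sentences aside and learned IO context-free tree grammars (IO-CFTGs) under assumptions that make boundedly copying decompositions sufficient. He proposed two further steps. One was to reach almost linear ACGs (Kanazawa, 2007). The other was to exploit the sparseness of the sentence–meaning relation, as Clark (2011) had exploited functionality.

Later work kept a restriction on copying. Clark et al. (2016) found two classes of nonlinear tree grammars whose substructures and contexts can be extracted in polynomial time. Kanazawa and Yoshinaka (2015) treated tree-generating almost linear ACGs whose nonlinearity is bounded on the context side or on the substructure side. These learners also need distributional properties of the nonterminals, and they bound the time per update rather than the total time. Practical learners of logical forms (e.g. Kwiatkowski et al., 2010) come without such guarantees. Among transducers, polynomial learners are known for subsequential ones (Vilar, 1996), deterministic top-down ones (Lemay et al., 2010), and regular string functions when the teacher reveals the origin of each output symbol (Bojańczyk, 2014).

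This paper takes both of Yoshinaka's steps, with unbounded copying on both sides and a polynomial bound on the total time (Theorem 12). Our class properly contains the almost linear terms. For example, it admits the coordination of noun phrases in Figure 1, which copies a function. To our knowledge, no such bound was known even when the semantics is an IO-CFTG.

| Syntax | Semantics |
|---|---|
| $S\to NP\ VP$ | $\lambda XF.\,XF$ |
| $VP\to V\ NP$ | $\lambda FXx.\,X(\lambda y.Fxy)$ |
| $VP\to V$ himself | $\lambda Fx.\,Fxx$ |
| $V\to[\,V$ and $V\,]$ | $\lambda FF'xy.\wedge(Fxy)(F'xy)$ |
| $NP\to[\,NP$ and $NP\,]$ | $\lambda XYF.\wedge(XF)(YF)$ |
| $NP\to$ Adam | $\lambda F.\,F\,\mathbf{Adam}$ |
| $NP\to$ everyone | $\lambda F.\,\forall(\lambda x.Fx)$ |
| $V\to$ loves | $\mathbf{Love}$ |

Figure 1: A grammar with binding and with unbounded copying on both sides.

Our learner never decomposes a meaning. Suppose that a derivation is divided between two players. We show that, however much they copy each other's material, they can determine any one symbol of a meaning of size at most $n$ by exchanging $O(\log n)$ bits. Consequently, the table that records this symbol for all phrases in all contexts has polynomial rank. Low rank replaces the distributional assumptions of earlier work, and it holds for every grammar in our class.

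Several tools are borrowed. Learning from low rank, and its connection with communication complexity, go back to Beimel et al. (2000); for trees see Habrard and Oncina (2006) and Marušić and Worrell (2015). Nguyễn and Vanoni (2024) and Dartois et al. (2026) relate nearly affine and additively branching λ-terms to machines that visit their input boundedly often along each output branch. Lemmas 3 and 4 are a version of that idea, with a dialogue in the style of game semantics (Hyland and Ong, 2000). The new steps are the protocol of Lemma 5 and the rank bound of Theorem 8.

## 2 Preliminaries

We use simply typed λ-terms over a finite set $\Delta$ of typed constants. The *size* of a type is its number of occurrences of atomic types.

A *meaning* is a closed η-long β-normal term of atomic type. We view it as a tree: a subterm $h(\lambda\vec x_1.M_1)\cdots(\lambda\vec x_q.M_q)$ is a node labeled $h$ with children $M_1,\dots,M_q$. A variable is labeled $(d,i)$ if it is the $i$-th variable of the λ-prefix crossed on leaving its ancestor at depth $d$. The size $|t|$ of a meaning $t$ is its number of nodes.

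For $|t|\le n$ and $1\le j\le n$, let $t[j]$ be the $j$-th label in preorder, or a blank if $j>|t|$. The types of the constants determine all arities, so the *code* $t[1]\cdots t[n]$ determines $t$. Its symbols lie in an alphabet $\Gamma_n$ of size polynomial in $n$ and the description of $\Delta$.

**Definition 1.** A term is *branch-affine* if any two occurrences of the same bound variable of non-atomic type lie in two different arguments of a subterm $cM_1\cdots M_q$ with $c\in\Delta$.

Atomic variables may be copied freely, and vacuous abstraction is allowed. An almost linear term repeats only atomic variables, so it is branch-affine.

A *grammar* $G=\langle\Sigma,\Delta,N,P,S\rangle$ has words $\Sigma$, nonterminals $N$, rules $P$ and an initial symbol $S$. Each $A\in N$ has a type $\alpha_A$, and $\alpha_S$ is atomic. A rule has one of the forms
$$A\to a,\qquad A\to BC,\qquad A\to[B],$$
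where $a\in\Sigma$ and the brackets are two further terminal symbols. It carries a closed branch-affine term of type $\alpha_A$, $\alpha_B\to\alpha_C\to\alpha_A$ or $\alpha_B\to\alpha_A$, respectively.

The term of a derivation tree is the term of its root rule applied to the terms of its subtrees. It is again closed and branch-affine. An $S$-derivation generates the pair of its yield and the normal form of its term. We write $\mathcal L(G)$ for the set of these pairs and $|G|$ for the description size of $G$.

Consider a downward path in a derivation tree, all of whose nodes except possibly the last use binary rules. It *turns* whenever a left step follows a right step or vice versa. Let $\mathbb G(r,s,b)$ be the class of grammars in which

- every $\alpha_A$ has size at most $r$;
- every such path in an $S$-derivation turns at most $s$ times;
- every string has at most $b$ derivations from $S$.

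The second condition permits unbounded left and right recursion and limits only unbracketed center-embedding. Thus grammars of bounded center-embedding need no brackets, while bracketing every binary rule gives $s=0$ for any grammar. The third condition is our version of sparseness.

**Example 2.** Longer rules are abbreviations. A word inside a rule becomes a nonterminal whose meaning is ignored. A rule $A\to B_1\cdots B_q$ with term $M$ and $q\ge3$ splits into $A\to B_1A'$ with $\lambda yF.Fy$ and $A'\to B_2\cdots B_q$ with $\lambda y_2\cdots y_qy_1.My_1\cdots y_q$. In this way Figure 1 is a grammar with $s=b=1$.

An IO-CFTG rule with parameters $x_1,\dots,x_m$ and $q$ nonterminals on its right-hand side is a term $\lambda y_1\cdots y_qx_1\cdots x_m.M$ that repeats only the atomic variables $x_i$. Hence IO-CFTGs with bounded $m$ and $q$ give branch-affine semantics with bounded types, whatever their copying.

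## 3 Learning Sentence–Meaning Pairs

Fix $r,s,b$. All polynomials and $O$-constants below depend only on these numbers. The target is $G\in\mathbb G(r,s,b)$, and the learner is given $\Sigma$, $\Delta$ and $n\ge2$. Put
$$L_n(w)=\{\,t\mid (w,t)\in\mathcal L(G),\ |t|\le n\,\}.$$
A *meaning query* on a string $w$ returns $L_n(w)$. This is Vilar's (1996) translation query with a bound on the answer, so the learner cannot gain time by provoking exponentially large meanings. An *equivalence query* proposes a procedure. Unless that procedure computes $L_n$, the reply is a string on which it errs. The learner sees no categories, derivations, word meanings or alignments.

### 3.1 Evaluation by two players

Let $U$ be a closed branch-affine term of atomic type whose bound variables have distinct names. We evaluate it on Krivine's (2007) machine.

An *item* is either a typed *name* $(d,i)$, or a *closure* $\langle M,\rho\rangle$, where $M$ is a subterm occurrence in $U$ and $\rho$ maps variables to items. A configuration consists of a current item, a stack of items and a depth $d$. The machine starts with $\langle U,\varnothing\rangle$, the empty stack and $d=0$. It acts on the current item as follows.

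1. On $\langle MM',\rho\rangle$, push $\langle M',\rho\rangle$ and continue with $\langle M,\rho\rangle$.
2. On $\langle\lambda x.M,\rho\rangle$, pop an item $I$ and continue with $\langle M,\rho[x\mapsto I]\rangle$.
3. On $\langle x,\rho\rangle$, continue with $\rho(x)$.
4. On a constant or a name $h$, with stack $I_1,\dots,I_q$, output a node labeled $h$ with $q$ children. The $i$-th child is generated from the current item $I_i$ at depth $d+1$. Its stack consists of new names $(d,1),(d,2),\dots$, one for each argument in the type of $I_i$.

The stack always holds exactly the arguments that make the current item atomic. A *run* follows one child at each use of (4). The machine performs head reduction, so by normalization of simply typed terms all runs are finite and the output is the η-long normal form of $U$.

An occurrence $M$ is *visited* when some $\langle M,\rho\rangle$ is current. Items put on the stack are distinguished by the step that creates them. Such an item is *entered* when (3) or (4) makes it current.

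**Lemma 3.** *In any run, each item is entered at most once and each occurrence is visited at most once.*

*Proof.* A function part or an abstraction body is visited only immediately after its parent. An argument is visited only by entering a closure pushed at a visit to its parent. By induction from the root, no occurrence is visited twice as long as no item has been entered twice. Also, an occurrence is visited only after all its ancestors.

Suppose that $I$ is the first item to be entered twice. If $I$ is atomic, the stack is empty at both entries. It cannot be a name, since an atomic name ends the run. The two configurations differ only in depth, which does not affect control. Repeating the choices made between them gives an infinite run, a contradiction.

So $I$ is not atomic. It leaves the stack only once. If it leaves by (4), it is never stored and is entered at most once. Hence it is bound by (2) to a variable $x$, and its two entries follow visits to two distinct occurrences of $x$. These lie in arguments $M_i$ and $M_j$, $i<j$, of a subterm $cM_1\cdots M_q$. Thus both $M_i$ and $M_j$ have been visited. But the only visit to $cM_1\cdots M_j$ pushes their closures and then applies (4) to $c$, which discards at least one of them. This is a contradiction. □

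A *chain* is a sequence of closed branch-affine terms $U_0,\dots,U_m$ with $m\le s+2$ and types of size at most $r$, where $U_0$ is atomic. For $i<m$, the term $U_i$ has one occurrence, in argument position, of a placeholder $\Diamond_{i+1}$ with the type of $U_{i+1}$. Substituting each term for its placeholder gives a branch-affine term $U$.

Each $U_i$ is known to only one of two players, Alice and Bob. The owners and the types are public. By merging neighbors, we may assume that the owners alternate.

The players simulate the machine on $U$ using *handles*. A handle is a typed reference that stands for an item or handle held by the player who issued it. Handles are numbered in order of issue. Initially, the owner of $U_i$ issues $\Diamond_i$, standing for $\langle U_i,\varnothing\rangle$, for each $i\ge1$.

One player is active at a time, starting with the owner of $U_0$. She applies (1)–(4), treating handles as items and pushing the handle itself when an argument is a placeholder. There is one more rule.

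5. If the current item is a handle $H$ and the stack is $I_1,\dots,I_q$, she issues $q$ handles standing for $I_1,\dots,I_q$ and *calls* $H$ by sending its number. The other player, who issued $H$, becomes active. His current item is what $H$ stands for, and his stack consists of the new handles.

Recursively replacing handles by what they stand for recovers the original machine. Put $k=(s+2)r$.

**Lemma 4.** *In any run, at most $k$ handles are issued and at most $k$ calls are made.*

*Proof.* Each handle leads, through strictly older handles, to one item of the original machine. Entering an item is simulated by a possibly empty sequence of calls to distinct handles leading to it, and every call arises in this way. By Lemma 3, no handle is called twice.

Calling a handle of type $\beta_1\to\dots\to\beta_q\to o$, with $o$ atomic, issues handles of types $\beta_1,\dots,\beta_q$. The total size of the types of the uncalled handles therefore drops by one at each call. It is initially at most $k$. So the number of called handles plus the number of uncalled ones never exceeds $k$. □

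Lemma 4 concerns a single branch, and there are exponentially many possible branch addresses. We want to address a node by its preorder number instead. For this the players must know the sizes of subtrees that neither can generate alone.

**Lemma 5.** *For all $j\le n$ and $\gamma\in\Gamma_n$, there is a deterministic protocol of $O(\log n)$ bits that decides whether the normal form $t$ of $U$ satisfies $|t|\le n$ and $t[j]=\gamma$.*

*Proof.* A player's *state* consists of the public list of handles, what her own handles stand for, and, if she is active, her current item and stack. Her behavior depends only on her state, her choices of children and the calls she receives. Depths affect only the labels of names, so we ignore them when counting nodes.

Consider a reachable configuration in which the players have states $x$ and $y$. The nodes of the subtree it generates correspond bijectively to the partial runs from it that stop at an output. By Lemma 4, the calls of such a partial run form a sequence $T\in\{1,\dots,k\}^{\le k}$. They are made alternately, beginning with the active player.

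For any such sequence $T$, run one player alone from her state $x$, feeding her the other player's calls from $T$. Let $\nu_T(x)\in\mathbb N\cup\{\infty\}$ count her partial runs that make exactly her own calls in $T$ and end as follows.

- If she is active after $T$, the partial run stops at an output made after all of $T$.
- Otherwise it stops at her last call, or is empty if she makes no call.

The count is $0$ if a call fed to her is not to one of her handles.

A joint partial run with calls $T$ projects to one such partial run for each player. Conversely, any two such partial runs interleave uniquely. The subtree therefore has size
$$\sum_T\nu_T(x)\,\nu_T(y),\qquad\text{where }0\cdot\infty=0.$$
Call the vector $(\min\{\nu_T(x),n+1\})_T$ the *profile* of $x$. It has a constant number of entries, so it takes $O(\log n)$ bits. As all terms of the sum are nonnegative, the two profiles determine whether the size exceeds $n$, and determine the size if it does not.

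The players first exchange their initial profiles. This settles the question if $|t|>n$ or $j>|t|$. Otherwise they follow the run leading to the $j$-th node. The active player always knows

- the profile of the passive player;
- the depth $d$;
- the preorder number $j'$ of the wanted node within the subtree being generated.

At an output with $j'=1$, she announces whether the label is $\gamma$. At an output with $j'>1$, she determines the size of each child's subtree. She can do so because she knows her own state for that child, and the passive state is unchanged. She then chooses the child containing the wanted node and updates $d$ and $j'$.

With each call she also sends $d$, $j'$ and the profile of the state in which she becomes passive. This maintains the invariant. There are at most $k+3$ messages, each of $O(\log n)$ bits. □

The protocol serves only to bound a rank, so the players' computations need not be effective.

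### 3.2 Low rank property

Let $W$ be the set of well-bracketed strings over $\Sigma\cup\{[,]\}$. Strings outside $W$ have no meaning. A *context* is a string $e=x\square y$ such that $xy\in W$ and $x$ is empty or ends with an opening bracket. We write $e\odot u=xuy$. The *rank* of a function $f$ from $W$ to a field is the rank of the infinite matrix $(f(e\odot u))_{u,e}$.

**Definition 6.** A *probe* $\pi$ is a list of $b$ pairs $(j,\gamma)\in\{1,\dots,n\}\times\Gamma_n$. A meaning $t$ *matches* $\pi$ if $|t|\le n$ and $t[j]=\gamma$ for every pair in $\pi$. We put $f_\pi(w)=1$ if some meaning of $w$ matches $\pi$, and $f_\pi(w)=0$ otherwise.

To apply Lemma 5 we cut derivations into *pieces*. A piece is a complete derivation tree, or a derivation tree with one unexpanded leaf, its *hole*. There are three kinds with a hole.

- A *top* piece has root $S$. Either it consists of the hole alone, or its hole is the child of a node using a bracket rule.
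- In a *right* piece, the hole is reached by one or more right steps through binary nodes.
- A *left* piece is defined symmetrically.

We consider sequences consisting of a top piece, then at most $s+1$ alternating left and right pieces, then a complete derivation. If there are left or right pieces, the last of them must be a right piece. Each hole bears the root label of the next piece. The *frame* of such a sequence lists the kinds and root labels of its pieces. There are $O(|N|^{s+2})$ frames.

Alice owns the right pieces. She also owns the complete derivation if it directly follows the top piece. Bob owns everything else.

**Lemma 7.** *For each frame $\varphi$ there are sets $X_\varphi(u)$ of tuples of Alice's pieces and $Y_\varphi(e)$ of tuples of Bob's pieces with the following property. For every nonempty $u\in W$ and every context $e$, gluing is a bijection from $\bigsqcup_\varphi X_\varphi(u)\times Y_\varphi(e)$ to the $S$-derivations of $e\odot u$.*

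*Proof.* Let $e=x\square y$. The set $X_\varphi(u)$ consists of Alice's tuples fitting $\varphi$ whose terminal strings, concatenated from top to bottom, give $u$. The set $Y_\varphi(e)$ consists of Bob's tuples fitting $\varphi$ in which the top piece has $x$ to the left of its hole, and the remaining terminal strings, concatenated from bottom to top, give $y$. Gluing any two such tuples gives a derivation of $xuy$.

Conversely, take a derivation of $xuy$. Let $v_1$ be its root if $x$ is empty, and otherwise the child of the node that produces the last bracket of $x$. Since $u$ is well-bracketed, the yield of $v_1$ begins with the displayed occurrence of $u$. Cutting at $v_1$ gives a top piece. If the yield is exactly $u$, we are done.

Otherwise, the nodes at or below $v_1$ that cover both the last symbol of $u$ and the first symbol of $y$ form a path $v_1,\dots,v_q$. Their yields begin in $u$ and end in $y$. A bracket opened in $u$ closes in $u$, so all these nodes are binary. Let $v_{q+1}$ be the right child of $v_q$. The subtrees hanging to the left of $v_1,\dots,v_{q+1}$ together yield exactly $u$. Cutting at the at most $s$ turns of this path and at $v_{q+1}$ gives the required pieces.

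In a glued derivation, the hole of the top piece is $v_1$. If there is a right piece, the parent of the last hole is the lowest common ancestor of the last symbol of $u$ and the first symbol of $y$, so it is $v_q$. The other joints are the turns. Hence cutting is inverse to gluing. □

Fix a prime $p$ with $b<p\le2b$. From now on we work over $\mathbb F_p$.

**Theorem 8.** *There is a bound $R$, polynomial in $|N|$ and $n$, such that every $f_\pi$ has rank at most $R$.*

*Proof.* Fix a frame $\varphi$. The terms of its pieces form a chain, once a trivial top piece is omitted. By $b$ uses of Lemma 5, the players decide with $O(\log n)$ bits whether the meaning matches $\pi$.

The inputs that produce a given transcript of a deterministic protocol form a product set (Kushilevitz and Nisan, 1997). Hence the matching pairs of tuples form a disjoint union of $n^{O(1)}$ sets $\mathcal A_{\varphi,i}\times\mathcal B_{\varphi,i}$, which do not depend on $u$ or $e$.

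Let $g(w)$ be the number of $S$-derivations of $w$ whose meaning matches $\pi$. For nonempty $u$, Lemma 7 gives
$$g(e\odot u)=\sum_{\varphi,i}|X_\varphi(u)\cap\mathcal A_{\varphi,i}|\cdot|Y_\varphi(e)\cap\mathcal B_{\varphi,i}|.$$
Each summand has rank at most one, and the row of the empty string adds at most one. Thus $g \bmod p$ has rank at most $R_0=|N|^{s+2}n^{O(1)}$.

Since $0\le g\le b<p$, Fermat's little theorem gives $f_\pi=g^{p-1}$ in $\mathbb F_p$. The rank of an entrywise product is at most the product of the ranks, so $R=R_0^{p-1}$ suffices. □

### 3.3 Learner

The learner maintains an approximation $h_\pi$ of each $f_\pi$. There are $(n|\Gamma_n|)^b$ probes, so
$$K=(n|\Gamma_n|)^b\,R$$
is polynomial in $|G|$ and $n$.

**Lemma 9.** *One can compute $L_n(w)$ in polynomial time from the values $f_\pi(w)$.*

*Proof.* Say that a string $z\in\Gamma_n^j$ with $1\le j\le n$ *passes* if $f_\pi(w)=1$ for every probe made of pairs $(i,z[i])$ with $i\le j$. Every nonempty prefix of the code of a member of $L_n(w)$ passes. If $z$ is not such a prefix, choose for each of the at most $b$ members a position where its code differs from $z$, and pad the list with position $1$. The resulting probe shows that $z$ fails.

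So at most $b$ strings of each length pass. We find them by extending the passing strings one symbol at a time. □

The learner's conjecture, called its *interpreter*, runs this procedure on the values $h_\pi(w)$. It returns $\varnothing$ if $w\notin W$ or if more than $b$ strings survive at some length. It discards results that are not codes of meanings.

To define $h=h_\pi$, write $f=f_\pi$. A *basis* consists of strings $u_1,\dots,u_m\in W$ and contexts $e_1,\dots,e_m$ such that the matrix $H=(f(e_j\odot u_i))_{i,j}$ is invertible. By Theorem 8, $m\le R$. Put
$$\xi(v)=\big(f(e_1\odot v),\dots,f(e_m\odot v)\big)H^{-1}.$$
Every nonempty string of $W$ is uniquely of the form $ua$ or $u[v]$, with $u,v\in W$ and $a\in\Sigma$. Define
$$\begin{aligned}
\mu(\varepsilon)&=\xi(\varepsilon), &
\mu(ua)&=\sum_i\mu(u)_i\,\xi(u_ia),\\
\mu(u[v])&=\sum_{i,i'}\mu(u)_i\,\mu(v)_{i'}\,\xi(u_i[u_{i'}]),\qquad &
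h(w)&=\sum_i\mu(w)_i\,f(u_i).
\end{aligned}$$
This is a weighted automaton. Its coefficients are obtained by polynomially many meaning queries, after which it runs in polynomial time without queries. The empty basis gives $h=0$.

A pair $(v,e)$ is a *witness* if
$$f(e\odot v)\ne\sum_i\xi(v)_i\,f(e\odot u_i).$$
The difference of the two sides is the Schur complement of $H$ in the matrix enlarged by $v$ and $e$. Hence adding a witness to a basis gives a larger basis.

For a finite $D\subseteq W$, let $\mathrm{Sub}(D)$ and $\mathrm{Con}(D)$ consist of the strings $v\in W$ and the contexts $e$, respectively, that occur in decompositions $e\odot v\in D$. Let $\mathrm{Ext}(D)$ consist of $\mathrm{Con}(D)$ and the contexts
$$e_j\odot(\square a),\qquad e_j\odot(\square[v]),\qquad e_j\odot(u_i[\square])$$
with $i,j\le m$, $a\in\Sigma$ and $v\in\mathrm{Sub}(D)$.

**Lemma 10.** *If $\mathrm{Sub}(D)\times\mathrm{Ext}(D)$ contains no witness, then $h$ agrees with $f$ on $D$.*

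*Proof.* We show by induction on length that $\mu=\xi$ on $\mathrm{Sub}(D)$. This holds for $\varepsilon$. If $u[v]\in\mathrm{Sub}(D)$, then $u,v\in\mathrm{Sub}(D)$. The absence of witnesses gives, for every $j$,
$$f(e_j\odot u[v])=\sum_i\xi(u)_i\,f(e_j\odot u_i[v])=\sum_{i,i'}\xi(u)_i\,\xi(v)_{i'}\,f(e_j\odot u_i[u_{i'}]).$$
Multiplying by $H^{-1}$ and using the induction hypothesis yields $\xi(u[v])=\mu(u[v])$. The case $ua$ is the same, with one expansion.

Finally, let $w\in D$. Since $(w,\square)$ is not a witness, $f(w)=\sum_i\xi(w)_if(u_i)=h(w)$. □

**Algorithm 1**

```
Data: n, and strings w1, w2, ... in W
Result: a sequence of interpreters
let D be empty, and give every probe the empty basis;
output the interpreter;
for i = 1, 2, ... do
    add wi to D;
    for each probe do
        while its basis has a witness in Sub(D) × Ext(D) do
            add the witness to the basis and recompute Ext(D);
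    output the interpreter;
```

**Lemma 11.** *Each update takes time polynomial in $|G|$, $n$ and the total length of $D$. On any input sequence, the interpreter changes at most $K$ times and errs on at most $K$ of the incoming strings.*

*Proof.* Each basis grows at most $R$ times, so there are at most $K$ additions in all. By Lemmas 9 and 10, the interpreter is correct on $D$ after each update. Every error therefore causes an addition.

Let $\ell\ge1$ bound the lengths of the strings in $D$. Basis strings have length at most $\ell$. A new basis context either belongs to $\mathrm{Con}(D)$ or is at most $\ell+2$ symbols longer than an earlier one. Thus all queries have length $O(R\ell)$. The sets searched have polynomial size, and the remaining work is linear algebra over $\mathbb F_p$. □

**Theorem 12.** *For fixed $r,s,b$, there is a deterministic learner with meaning and equivalence queries that, for every $G\in\mathbb G(r,s,b)$ and every $n$, finds a polynomial-time procedure computing $L_n$ on all strings. It receives at most $K$ counterexamples. Its total running time is polynomial in $|G|$, $n$ and the length of the longest counterexample.*

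*Proof.* Submit each interpreter of Algorithm 1 as an equivalence query, and feed the counterexample back to the algorithm. Apply Lemma 11. □

Positive examples can replace the equivalence queries, as is usual in distributional learning.

**Theorem 13.** *There is a set of at most $K$ sentences of $G$ such that the interpreter computes $L_n$ and no longer changes once $D$ contains this set. Hence Algorithm 1 identifies $L_n$ in the limit from positive data and meaning queries, with polynomial update time, at most $K$ errors and at most $K$ changes of conjecture.*

*Proof.* Let $f_\pi$ have rank $m^*$, and take an invertible $m^*\times m^*$ submatrix of its matrix. Some term of the determinant is nonzero. So we may order its rows $v_i$ and columns $e'_i$ such that $f_\pi(e'_i\odot v_i)=1$ for all $i$. These $m^*$ strings are sentences of $G$.

Suppose they are in $D$. After an update, $\mathrm{Sub}(D)\times\mathrm{Con}(D)$ contains no witness, so the submatrix it indexes has rank at most the size of the basis. The basis therefore has size $m^*$ and admits no witness at all. Lemma 10, applied to each singleton, gives $h_\pi=f_\pi$. Take the union of these sets of sentences over all probes, and use Lemmas 9 and 11. □

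The parameter $n$ can also be removed. Let each meaning query specify its own bound. Let equivalence queries accept interpreters or grammars and return a pair on which the conjecture differs from $\mathcal L(G)$.

**Corollary 14.** *In this model $\mathcal L(G)$ is exactly learnable. At every moment, the time used is polynomial in $|G|$ and the size of the largest counterexample received so far.*

*Proof.* Start with $n=2$. On a counterexample $(w,t)$ to the interpreter, feed $w$ to Algorithm 1 if $|t|\le n$, and otherwise restart with $n=|t|$. By Lemma 11, the number of rounds and their cost obey the stated bound. In round $i$, also submit the $i$-th binary string as an equivalence query if it encodes a grammar. Stop when a query succeeds, which happens at the latest when $G$ is submitted. □

The enumeration here serves only to ensure termination, and the counterexamples may become large before it succeeds. The substantive efficiency statement is Theorem 12.

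### 3.4 Necessity of the bounds

Angluin and Kharitonov (1995) proved the following under the assumption that quadratic residuosity, inverting RSA, or factoring Blum integers is intractable. Neither nondeterministic finite automata nor finite intersections of deterministic ones are predictable in polynomial time with membership queries. A learner as in Theorem 12 yields such a predictor when its equivalence queries are replaced by sampling (Angluin, 1987).

**Proposition 15.** *Under any of these assumptions, no polynomial-time learner as in Theorem 12 exists if either the bound $b$ or the bound $r$ is dropped. This holds even for $s=1$ and meanings of size $1$.*

*Proof.* Write a nondeterministic automaton as a right-linear grammar with an end marker. Give every rule a term that ignores its arguments and returns $\mathbf{yes}$. Then $r=s=1$, and meaning queries are membership queries. This proves the claim for $b$.

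For $r$, take $m$ deterministic automata with states $1,\dots,q$, initial state $1$ and transition functions $\delta_1,\dots,\delta_m$. Represent state $j$ by $\sigma_j=\lambda x_1\cdots x_q.x_j$, of the curried type $\beta=o^q\to o$. Give $A$ the type $(\beta^m\to o)\to o$, and use the rules
$$\begin{array}{ll}
A\to{\triangleright} & \lambda Z.\,Z\sigma_1\cdots\sigma_1,\\
A\to Aa & \lambda XZ.\,X(\lambda F_1\cdots F_m.\,ZM_{1,a}\cdots M_{m,a}),\\
S\to A\,{\triangleleft} & \lambda X.\,X(\lambda F_1\cdots F_m.\,T_1(\cdots(T_m\,\mathbf{yes})\cdots)).
\end{array}$$
Here $M_{i,a}=\lambda x_1\cdots x_q.F_i\,x_{\delta_i(1,a)}\cdots x_{\delta_i(q,a)}$. The term $T_i$ is $\lambda y.F_iz_1\cdots z_q$, where $z_j$ is $y$ if $j$ is accepting in automaton $i$, and $\mathbf{no}$ otherwise.

Only atomic variables are repeated. The grammar is unambiguous, left-linear and of polynomial size. By induction, the term of $A$ on ${\triangleright}w$ reduces to the tuple of states reached on $w$. So ${\triangleright}w{\triangleleft}$ means $\mathbf{yes}$ if all the automata accept $w$, and $\mathbf{no}$ otherwise. Meaning queries are therefore answered by membership queries to the intersection. □

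## 4 Discussion

When sentences accompany the meanings and their meanings can be queried, the exponential number of decompositions does not prevent efficient learning. Copying enlarges the counts in a profile, but the number of counts depends only on the types and on the number of cuts.

The result also applies outside semantics. A copyless streaming string transducer with $m$ registers is a left-linear grammar whose nonterminals are its states, each of type $((o\to o)^m\to o)\to o$. For fixed $m$ and fixed ambiguity, Theorem 12 learns such transductions up to any given output length, without the origin information used by Bojańczyk (2014).

Our theorems do not subsume those of Yoshinaka (2012) and its successors. Those learners work from trees alone, ask only yes/no questions and output grammars. Ours outputs a family of weighted automata for a given size bound, and the degrees of its polynomials grow quickly with $r$, $s$ and $b$.

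Two questions remain open. Can a learner with the bounds of Theorem 12 output a grammar of the target class? Does the theorem hold for rules that nest a function inside itself, such as $\lambda Fx.F(Fx)$, where Lemma 4 fails?
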